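# Limits of optimal photometry: How closely one estimator can follow the joint flux and background Cramér–Rao bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a single estimator can follow the Cramér–Rao lower bound (CRLB) for the flux of a point source when a flat background is also unknown. The pixel counts are independent Poisson variables, and the position and point spread function (PSF) are known. An estimator, biased or not, is scored by the largest ratio of its mean squared error to the CRLB over all positive fluxes and backgrounds. For every non-constant PSF we determine the best achievable ratio up to universal constant factors. For the least favourable PSF on $n$ pixels this ratio is $(1/(2\mathrm e)+o(1))\sqrt n$, whereas with a known background it is of order $\ln n$. We also find its order when up to half of the pixels are required to be blank sky. These gaps belong to the photon-counting regime: with at least one expected background count per pixel, maximum likelihood is within a universal factor of the CRLB. Without that restriction, its ratio diverges as the aperture grows, even for a Gaussian PSF, for which the best ratio stays bounded.

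## 1. Introduction

The CRLB is the usual benchmark for photometric precision (Mighell 2005; Mendez et al. 2014). Vicuña et al. (2024) computed it for the joint estimation of source flux and background. They showed that, for any PSF, it is the leading term in the covariance of the maximum likelihood (ML) estimator and of a least-squares estimator with data-driven weights. Their simulations, with Gaussian PSFs and backgrounds of at least a hundred counts per pixel, found both estimators to be nearly optimal. Later work examines the fitting radius (arXiv:2509.20613), reviews these bounds (arXiv:2512.04326), and compares Poisson fits with background by simulation (Bonamente et al. 2026).

Here we ask how far such an optimality statement can be extended, by any estimator. At a single flux and background there is nothing to improve. The oracle weights of Vicuña et al. give an unbiased estimator that attains the CRLB at any prescribed point, so pointwise refinements such as that of Barankin (1949) coincide with the CRLB. A pipeline, however, must use one rule for all sources. We determine the cost of this requirement and show that an unknown background raises its worst-case order from $\ln n$ to $\sqrt n$. To our knowledge, neither this separation nor the characterization for each PSF was known.

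Several of our tools come from mathematical statistics. The lower bounds use Le Cam's two-point method, in the constrained-risk form of Brown & Low (1996). Logarithmic costs of adaptation go back to Lepski (1990). Two-point bounds are known to be tight for the unnormalized risk of linear functionals over convex models (Donoho & Liu 1991; Polyanskiy & Wu 2019). Those results do not cover our loss, which is divided by a bound that varies with the parameter. The use of a Hellinger-type divergence of order $1/\log$ follows the work of Pensia, Jog & Loh (2024) on tests with unequal priors. Our estimator combines a Hodges-type threshold with the median device of Nemirovsky & Yudin (1983). The underlying problem of estimating a mixing proportion is classical (Boes 1966).

Section 2 sets up the problem. Section 3 characterizes the attainable efficiency for each PSF, and Section 4 finds the least favourable PSFs. Section 5 treats a known background, Section 6 the ML estimator, and Section 7 concludes. The proofs are in the appendices.

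## 2. Preliminaries

### 2.1. The Observation Model

A PSF is a non-constant probability vector $g=(g_1,\dots,g_n)$. The counts are independent, with

$$I_i\sim\mathrm{Poisson}(\lambda_i),\qquad \lambda_i=Fg_i+B .$$

Normalizing $g$ only fixes the unit of $F$. A pixel with $g_i=0$ is called *blank*. By Lemma 3.1 of Vicuña et al. (2024), the CRLB for the flux is

$$V(F,B)=\frac{\mathcal I_{22}}{\mathcal I_{11}\mathcal I_{22}-\mathcal I_{12}^2},\qquad 
\mathcal I_{11}=\sum_i\frac{g_i^2}{\lambda_i},\quad \mathcal I_{12}=\sum_i\frac{g_i}{\lambda_i},\quad \mathcal I_{22}=\sum_i\frac1{\lambda_i}.$$

### 2.2. The Inference Task

For an estimator $\hat F$, which may depend on $g$, define

$$\mathcal R(\hat F)=\sup_{F,B>0}\frac{\mathbb E(\hat F-F)^2}{V(F,B)},\qquad \rho(g)=\inf_{\hat F}\mathcal R(\hat F).$$

Thus $\rho(g)$ is the smallest factor by which the CRLB must be inflated to become a guarantee for some estimator. Randomized estimators are allowed, since averaging over the randomization cannot increase the error. Below, $c$ and $C$ denote positive universal constants that may change from line to line.

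### 2.3. The CRLB in Terms of the Source Fraction

Let $N=F+nB$ be the expected total count and $p=F/N$ the source fraction. Put

$$\Delta_i=g_i-\frac1n,\qquad f_{p,i}=\frac1n+p\Delta_i ,$$

so that $\lambda_i=Nf_{p,i}$. The total $M=\sum_iI_i$ is Poisson with mean $N$. Given $M$, the photons fall independently with law $f_p$. Define

$$v(p)=\Big(\sum_i\frac{\Delta_i^2}{f_{p,i}}\Big)^{-1},\qquad \omega(p)=p^2+v(p),$$

extended to $p=1$ by continuity. If some pixel is blank, then $\omega(1)=1$.

**Lemma 2.1.** *We have $V=N\omega(p)$ and, for $p<1$,*

$$\omega(p)=\min\Big\{\sum_if_{p,i}w_i^2:\ \sum_ig_iw_i=1,\ \sum_iw_i=0\Big\}.\tag{1}$$

*The functions $\omega$ and $v$ are concave on $[0,1]$. Moreover $\omega>0$ and $\omega(p)\ge p$.*

The proof is in Appendix A. By Fatou's lemma, the inequality $\mathbb E(\hat F-F)^2\le\mathcal R(\hat F)V$ extends to the two *pure scenes*: background only ($p=0$) and source only ($p=1$). We may therefore use these scenes in lower bounds.

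## 3. Attainable Efficiency for a Given PSF

### 3.1. The Characterization

For $0<t\le1/2$, let

$$H_t(p,q)=1-\sum_if_{p,i}^{\,1-t}f_{q,i}^{\,t}.$$

To each pair consisting of an endpoint $b\in\{0,1\}$ and a fraction $p\in[0,1]\setminus\{b\}$ we attach

$$\Omega=\max\{\omega(p),\omega(b)\},\qquad t=\frac1{2+\ln(\Omega/\omega(b))},\qquad H=H_t(p,b).\tag{2}$$

Set

$$\gamma(p,b)=\frac{(p-b)^2}{\Omega\,H},\qquad \Gamma(g)=\sup_{p,b}\gamma(p,b).$$

**Theorem 3.1.** *For every $n\ge2$ and every PSF $g$,*

$$\frac{\Gamma(g)}{330}\le\rho(g)\le C\,\Gamma(g).$$

The proof is in Appendix B. The theorem can be read as follows.

- The index $\Gamma$ is computed from the PSF by two one-dimensional maximizations.
- It compares the squared distance between two scenes, in Cramér–Rao units, with a divergence that measures how well they can be told apart. The two can differ greatly when much of the Fisher information comes from photons that seldom arrive.
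- Up to constants, confusion with a pure scene is the only obstruction to following the CRLB.

Shallow wings already make the obstruction unbounded. The next example corresponds to a circular profile $r^{-2\alpha}$ that fills the aperture.

**Corollary 3.2.** *Fix $1/2<\alpha<1$ and let $g_j\propto j^{-\alpha}$ for $j\le n$. Then $\rho(g)\asymp\ln n$ as $n\to\infty$, with constants depending on $\alpha$.*

The proof is in Appendix C.

### 3.2. The Estimator

For $M$ photons in pixels $X_1,\dots,X_M$, let $L(q)=\prod_jf_{q,X_j}$. This function is log-concave on $[0,1]$. Let $\tilde p$ be a maximizer, so that the joint ML flux estimate over $F,B\ge0$ is $M\tilde p$. Let $b^*\in\{0,1\}$ maximize $L(b)/\omega(b)$, and set

$$\hat p=\begin{cases}\tilde p,&\text{if } L(\tilde p)\ge\dfrac{M(\tilde p-b^*)^2}{\omega(b^*)}\,L(b^*),\\[2mm] b^*,&\text{otherwise.}\end{cases}\tag{3}$$

In words, an ML value that lies $z$ Cramér–Rao standard deviations from the preferred pure scene is kept only if its likelihood ratio is at least $z^2$.

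To obtain the upper bound of Theorem 3.1, draw nine disjoint random groups of $\lfloor M/9\rfloor$ photons. Apply (3) to each group and multiply the median by $M$. If $M<9$, return zero.

## 4. The Least Favourable PSF

Let $\rho^*(n,m)$ be the supremum of $\rho(g)$ over PSFs on $n$ pixels of which at least $m$ are blank.

**Theorem 4.1.** *Let $n\ge4$ and $0\le m\le n/2$. Put $a=\min\{\sqrt n,\,n/m\}$, with $n/0=\infty$, and $\Psi=a\,(2+\ln(n/a^2))$. Then*

$$c\,\Psi\le\rho^*(n,m)\le C\,\Psi .$$

The first $\sqrt n$ blank pixels therefore leave the order $\sqrt n$ unchanged. Beyond that point the order is $(n/m)(2+\ln(m^2/n))$, which becomes $\ln n$ when a fixed fraction of the pixels is blank. With few blank pixels we can also find the constant.

**Theorem 4.2.** *If $n\to\infty$ and $m=o(\sqrt n)$, in particular if $m=0$, then*

$$\rho^*(n,m)=\Big(\frac1{2\mathrm e}+o(1)\Big)\sqrt n .$$

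The proofs are in Appendices C and D. Both lower bounds come from a narrow core on a flat pedestal:

$$g_1=h+\varepsilon,\qquad g_2=\dots=g_k=h,\qquad g_{k+1}=\dots=g_n=0,\qquad h=\frac{1-\varepsilon}k.\tag{4}$$

For example, take a $100\times100$ array with one blank pixel and $\varepsilon\approx0.0037$. Compare a source with $F\approx544$ and no background against an empty field with $B\approx0.054$. Their Cramér–Rao flux errors are about $23$ and $63$, so the two scenes appear well separated. With probability $\mathrm e^{-2}$, however, the core contributes no photon, and the source then looks like the empty field. Equation (D1) shows that $\mathcal R(\hat F)>17$ for every estimator.

## 5. A Comparison between Joint Inference and a Known Background

If $B$ is known, the estimator may use it, and the CRLB becomes $1/\mathcal I_{11}$. Define $\rho_{\rm known}(g)$ as in Section 2.2 with these two changes.

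**Theorem 5.1.** *For $n\ge3$, the supremum of $\rho_{\rm known}(g)$ over PSFs on $n$ pixels lies between $c\ln n$ and $C\ln n$.*

The proof is in Appendix E. An unknown background thus has two costs. It raises the CRLB from $1/\mathcal I_{11}$ to $V$, as the Fisher matrix shows. It also raises the worst-case gap between the CRLB and the attainable error from order $\ln n$ to order $\sqrt n$.

## 6. ML Estimator for the Joint Problem

**Theorem 6.1.** *Let $g$ be any PSF, and let $n_+$ be the number of pixels with $g_i>1/n$.*

*(i) For all $F>0$ and $B\ge1$, we have $\mathbb E(\hat F_{ML}-F)^2\le C\,V(F,B)$.*

*(ii) Without the restriction on $B$, we have $\mathcal R(\hat F_{ML})\ge n_+\sum_i\Delta_i^2$.*

*(iii) The unweighted least-squares estimator $\hat F_{LS}=\sum_i\Delta_iI_i/\sum_i\Delta_i^2$ satisfies $\mathcal R(\hat F_{LS})\le\sum_ig_i\Delta_i^2/(\sum_i\Delta_i^2)^2$.*

The proof is in Appendix F. We note three consequences.

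- Part (i) extends the numerical findings of Vicuña et al. (2024) on the ML flux to every PSF, up to a constant factor.
- Fix a normalized profile $(G_i)_{i\ge1}$ with all $G_i>0$, and let the aperture contain its first $n$ pixels. Then $n_+\to\infty$ and $\sum\Delta_i^2\to\sum G_i^2$, so $\mathcal R(\hat F_{ML})\to\infty$. The bound in (iii) instead tends to $\sum G_i^3/(\sum G_i^2)^2$, which approaches $4/3$ for a finely sampled circular Gaussian. The divergence is witnessed by nearly empty images.
- Put half of the light in one pixel, and spread the rest evenly over $\lfloor n/3\rfloor$ pixels that include it. Then $\mathcal R(\hat F_{ML})\ge\lfloor n/3\rfloor/4$, while $\rho(g)=O(\ln n)$ by Theorem 4.1.

## 7. Summary, Conclusions and Future Work

Over a family of PSFs, the joint CRLB for the flux can be followed within a bounded factor at all count levels exactly when $\Gamma$ is bounded on that family. For the least favourable PSF, the unavoidable factor is asymptotic to $\sqrt n/(2\mathrm e)$. A known background, or a fixed fraction of blank pixels, reduces it to order $\ln n$. ML can be much further from the bound, whereas a median of thresholded ML estimates is optimal up to a universal factor for every PSF.

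### 7.1. Future Work

The upper constant in Theorem 3.1 is large, and we have not optimized it or tested rule (3) numerically. We do not know whether the median step is needed. The sharp constants in the logarithmic regimes, and the case of an unknown source position, remain open.

## Appendix A. Proof: The CRLB and Basic Inequalities

**Proof of Lemma 2.1.** In the coordinates $(N,p)$ the Fisher matrix is $\mathrm{diag}(1/N,\,N/v(p))$. Since $F=Np$, this gives $V=Np^2+Nv(p)$.

The constraints in (1) are equivalent to $\sum f_{p,i}w_i=p$ and $\sum\Delta_iw_i=1$. By Cauchy–Schwarz,

$$1=\Big(\sum_i\Delta_i(w_i-p)\Big)^2\le\frac{\sum_if_{p,i}w_i^2-p^2}{v(p)},$$

with equality at $w_i=p+v(p)\Delta_i/f_{p,i}$. This proves (1). A minimum of affine functions is concave, so $\omega$ and $v=\omega-p^2$ are concave. The last assertions follow from concavity, $\omega(0)>0$ and $\omega(1)\ge1$. ∎

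A nonnegative concave function $\phi$ on $[0,1]$ satisfies

$$\phi(q)\le\phi(p)\Big(1+\frac{|q-p|}{\min(p,1-p)}\Big),\qquad 0<p<1.\tag{A1}$$

Throughout the appendices, $\nu=v(1/2)$. Lemma 2.1 and (A1) give

$$\nu\ge\tfrac14,\qquad v\le2\nu,\qquad\omega\le4\nu .\tag{A2}$$

For $p\ne q$ and $0<t\le1/2$ we also have

$$\frac{t\,(p-q)^2}{4\,v\big(\frac{p+q}2\big)}\le H_t(p,q)\le\frac{(p-q)^2}{v(p)},\tag{A3}$$

where the upper bound is asserted for $p<1$.

For the lower bound, $H_t$ is nonnegative and concave in $t$. Hence

$$H_t\ge2tH_{1/2}=t\sum_i\frac{(p-q)^2\Delta_i^2}{(\sqrt{f_{p,i}}+\sqrt{f_{q,i}})^2},$$

and each denominator is at most $4f_{(p+q)/2,i}$.

For the upper bound, write $H_t=\sum_if_{p,i}(1-t+tz_i-z_i^t)$ with $z_i=f_{q,i}/f_{p,i}$. The geometric–harmonic mean inequality $z^t\ge z/(t+(1-t)z)$ gives $1-t+tz-z^t\le(1-z)^2$, as required.

In particular, $\Gamma\ge\gamma(1/2,0)\ge1/4$.

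## Appendix B. Proof: Attainable Efficiency for a Given PSF

### B.1. Lower Bound

**Lemma B.1.** *Consider two distinct scenes $j=0,1$, possibly pure, with fluxes $F_j$, intensities $\lambda_{j,i}$ and CRLBs $V_j$. Put $W=\max(V_0,V_1)$, $t=1/(2+\ln(W/V_0))$ and*

$$D=\sum_i\big[(1-t)\lambda_{1,i}+t\lambda_{0,i}-\lambda_{1,i}^{1-t}\lambda_{0,i}^t\big].$$

*Then every estimator has $\mathcal R(\hat F)\ge(F_1-F_0)^2/(330\,WD)$.*

*Proof.* Scaling both scenes by a common factor changes neither $t$ nor the claimed bound. We may therefore assume $D=1/4$.

Let $Z=\mathbb P_0(\mathbf I)/\mathbb P_1(\mathbf I)$ be the likelihood ratio. Then $\mathbb E_1Z^t=\mathrm e^{-D}$, and $\mathbb E_1Z^{2t}\le1$ by Jensen's inequality. For the event $E=\{Z^t\ge1/\mathrm e\}$, Cauchy–Schwarz gives

$$\mathrm e^{-1/4}\le\mathrm e^{-1}+\sqrt{\mathbb P_1(E)}.$$

On $E$ we have $Z\ge\mathrm e^{-2}V_0/W$. Writing $\mathcal R=\mathcal R(\hat F)$, we obtain

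$$\mathbb E_1[(\hat F-F_0)^2\mathbf 1_E]\le\mathrm e^2\mathcal RW,\qquad \mathbb E_1(\hat F-F_1)^2\le\mathcal RW.$$

The triangle inequality now yields

$$|F_1-F_0|\,(\mathrm e^{-1/4}-\mathrm e^{-1})\le(1+\mathrm e)\sqrt{\mathcal RW}.$$

Finally, $4(1+\mathrm e)^2/(\mathrm e^{-1/4}-\mathrm e^{-1})^2<330$. ∎

Take scene 0 to be $(N,b)$ and scene 1 to be $(N,p)$. Then $W=N\Omega$ and $D=NH$, so $\rho(g)\ge\gamma(p,b)/330$.

### B.2. A Tail Bound for a Fixed Number of Photons

With the notation (2), define

$$\Gamma_M=1+\sup_{p,b}\frac{M(p-b)^2}{\Omega}\,\mathrm e^{-MH}=1+\sup_{p,b}\gamma(p,b)\,MH\mathrm e^{-MH}.\tag{B1}$$

Since $\Gamma\ge1/4$, we have $\Gamma_M\le5\Gamma$.

**Lemma B.2.** *For $M\ge1$ photons with law $f_p$, any $p\in[0,1]$ and any $y\ge4$, rule (3) satisfies*

$$\mathbb P_p\Big(|\hat p-p|>y\sqrt{\Gamma_M\,\omega(p)/M}\Big)\le Cy^{-1/2}.$$

*Proof.* Markov's inequality gives, for $T>0$ and $0<t\le1/2$,

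$$\mathbb P_p\big(L(p)\le TL(q)\big)\le T^t(1-H_t(p,q))^M\le T^t\mathrm e^{-MH_t(p,q)}.\tag{B2}$$

*Step 1: $p$ is an endpoint.* We show that the probability is at most $5/y$ for all $y\ge1$. Take $p=0$, the case $p=1$ being symmetric. Let $d_0=y\sqrt{\Gamma_M\omega(0)/M}$. We may assume $d_0<1$.

If $b^*=1$, then $L(0)\le TL(1)$ with $T=\omega(0)/\omega(1)$. Apply (B1) and (B2) to the pair $(p,b)=(0,1)$.

- If $T\ge1$, then $T^t\le\mathrm e$ and $\mathrm e^{-MH}\le\Gamma_M\omega(0)/M\le y^{-2}$.
- If $T<1$, then $t=1/2$ and $T^{1/2}\mathrm e^{-MH}\le(T\mathrm e^{-MH})^{1/2}\le(\Gamma_M\omega(0)/M)^{1/2}\le1/y$.

Thus $\mathbb P_0(b^*=1)\le\mathrm e/y$.

If $b^*=0$ and $\hat p>d_0$, then $\hat p=\tilde p$ passed the test in (3). Choose $j\ge0$ so that $q_j=2^jd_0$ satisfies $q_j<\tilde p\le2q_j$. Log-concavity and $L(\tilde p)\ge L(0)$ give

$$\frac{L(q_j)}{L(0)}\ge\Big(\frac{L(\tilde p)}{L(0)}\Big)^{1/2}\ge q_j\sqrt{\frac M{\omega(0)}}\ge2^jy .$$

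For each $j$ with $q_j<1$, the left side has mean at most one. A union bound gives probability at most $2/y$, which completes this step.

For $0<p<1$, put $s=\sqrt{v(p)/M}$ and $\mu=\min(p,1-p)/s$.

*Step 2: $\mu\le y^{-1/2}$.* Let $b$ be the endpoint nearest to $p$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence for each photon gives

$$\mathrm{KL}(\mathbb P_b\,\|\,\mathbb P_p)\le M(p-b)^2/v(p)=\mu^2 .$$

By Pinsker's inequality, the total variation distance is at most $\mu$.

We also have $|p-b|=\mu s\le\sqrt{\omega(p)/M}$, and $\omega(b)\le2\omega(p)$ by (A1). The event in the lemma therefore implies

$$|\hat p-b|>\tfrac y2\sqrt{\Gamma_M\omega(b)/M}.$$

By Step 1, its probability is at most $10/y+y^{-1/2}$.

*Step 3: $\mu>y^{-1/2}$.* For $q\in[0,1]$ with $z=|q-p|/s\ge y$, inequalities (A1) and (A3) give

$$MH_{1/2}(p,q)\ge\frac{z^2}{8+4z/\mu}\ge\frac{\sqrt z}{12}.\tag{B3}$$

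If $|\tilde p-p|>ys$, log-concavity gives $L(q)\ge L(p)$ at one of the points $q=p\pm ys$. By (B2) and (B3), this has probability at most $2\mathrm e^{-\sqrt y/12}$.

Suppose instead that $|\tilde p-p|\le ys$. The event in the lemma can then occur only if (3) replaces $\tilde p$ by an endpoint $b$ with

$$d=|p-b|>y\sqrt{\Gamma_M\omega(p)/M}\ge ys .$$

Fix such a $b$, and put $z=d/s$ and $r=\omega(p)/\omega(b)$. Since $|\tilde p-b|\le2d$, failure of the test implies

$$L(p)\le L(\tilde p)\le\frac{4Md^2}{\omega(b)}L(b)\le4z^2r\,L(b).$$

We bound the probability of $L(p)\le4z^2rL(b)$ in two cases.

- If $r\le z^2$, use (B2) with $t=1/2$, together with (B3). The probability is at most $2z^2\mathrm e^{-\sqrt z/12}\le C/y$.
- If $r>z^2$, use (B2) with the $t$ of (2). Here $\Omega=\omega(p)$ and $(4r^2)^t\le\mathrm e^2$. By (B1), the probability is at most $\mathrm e^2\Gamma_M\omega(p)/(Md^2)\le\mathrm e^2/y^2$.

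Summing over the two endpoints completes the proof. ∎

### B.3. Upper Bound

For a sample of exactly $M\ge1$ photons, let

$$\rho_M=\inf_{\check p}\sup_{0\le p\le1}\frac{M\,\mathbb E_p(\check p-p)^2}{\omega(p)} .$$

The median of nine estimates can miss by more than a given amount only if at least five of them do. For independent groups, the tail bound in Lemma B.2 therefore improves to $Cy^{-5/2}$, which is integrable against $y\,dy$. Since $\lfloor M/9\rfloor\ge M/17$ for $M\ge9$, there is a universal $C_0$ with

$$\rho_M\le C_0\,\Gamma_{\lfloor M/9\rfloor}.\tag{B4}$$

For $M\le8$, the estimate zero gives the same conclusion, because $p^2\le\omega(p)$.

Now let $M$ be Poisson, and set $\hat F=M\check p$ with a nearly optimal $\check p$ for each $M$. Then

$$\hat F-F=M(\check p-p)+p(M-N).$$

Since $\mathbb EM=N$ and $Np^2\le V$, the triangle inequality gives

$$\sqrt{\rho(g)}\le1+\sup_M\sqrt{\rho_M}.\tag{B5}$$

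Together with (B4), $\Gamma_M\le5\Gamma$ and $\Gamma\ge1/4$, this proves Theorem 3.1. ∎

## Appendix C. Proof: The Effect of Blank Pixels

### C.1. Upper Bound in Theorem 4.1

By Theorem 3.1 it suffices to bound $\gamma$. Inequality (A3) gives

$$\gamma(p,b)\le\frac{4\,v\big(\frac{p+b}2\big)}{\Omega}\Big(2+\ln\frac\Omega{\omega(b)}\Big).\tag{C1}$$

We also use the identity

$$\frac1\nu=\sum_i\frac{2\Delta_i^2}{g_i+1/n}.\tag{C2}$$

Each blank pixel contributes $2/n$ to this sum, so $\nu\le n/(2m)$.

If $\nu>3n$, then (C2) forces $1/2<ng_i<2$ for all $i$. By (1), $\omega$ then varies by a factor of at most four, and (C1) gives $\gamma\le55$. Assume from now on that $\nu\le3n$.

If $g_i\le2/n$, then $n\Delta_i^2\le3\Delta_i^2/(g_i+1/n)$. If $g_i>2/n$, then $0<\Delta_i\le3\Delta_i^2/(g_i+1/n)$. Treating the two groups separately, we get

$$\frac1{\omega(0)}=n\sum_i\Delta_i^2\le\frac3{2\nu}+n\Big(\frac3{2\nu}\Big)^2\le\frac{7n}{\nu^2}.\tag{C3}$$

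*Pairs with $|p-b|\le1/2$.* By (A1), $v((p+b)/2)\le2\Omega$. By (A2), (C3) and $\omega(1)\ge1$,

$$\Omega/\omega(b)\le4\nu\max\{1,7n/\nu^2\}\le112\,n .$$

Hence

$$\gamma(p,b)\le8\big(2+\ln(112\,n)\big).\tag{C4}$$

*Pairs with $|p-b|>1/2$.* Concavity gives $\omega(p)\ge\omega(1-b)/2$. Therefore

$$\Omega\ge\tfrac12\max\{\omega(0),\omega(1)\},\qquad \Omega\,\omega(b)\ge\tfrac12\omega(0)\omega(1)\ge\frac{\nu^2}{14n}.$$

With $A=\nu/\Omega$, these inequalities and (C3) yield

$$A\le2\nu,\qquad A\le\frac{14n}\nu,\qquad 1\le\frac\Omega{\omega(b)}\le\frac{14n}{A^2}.\tag{C5}$$

By (C1) and (A2),

$$\gamma(p,b)\le8A\Big(2+\ln\frac{14n}{A^2}\Big).\tag{C6}$$

For any $K>0$, the function $x\mapsto x(2+\ln(K/x^2))$ increases on $(0,\sqrt K\,]$. Since $A\le\min\{n/m,\sqrt{14n}\}\le\sqrt{14}\,a$, the right side of (C6) is at most $30\Psi$. The same monotonicity gives $\Psi\ge2+\ln n$, which covers the other cases. ∎

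### C.2. Lower Bound in Theorem 4.1

Let $m'=\max(m,1)$ and $x=n/a^2\ge1$. Use the PSF (4) with $k=n-m'$ and $\varepsilon=2/\Psi\le1/2$, and consider the pair $(p,b)=(1,0)$.

Here $\omega(1)=1$ and $\Delta_1\ge\varepsilon/2$, so

$$\omega(0)\le\frac4{n\varepsilon^2}=\frac{(2+\ln x)^2}x\le\frac{16}{\sqrt x}.$$

It follows that $\Omega\le16$ and

$$1/t\ge\max\{2,\ 2+\ln(\sqrt x/16)\}\ge(2+\ln x)/4 .$$

Since $g_i\ge h$ on $k$ pixels and $\ln(n/k)\le2m'/n\le2/a$,

$$H\le1-(1-\varepsilon)^{1-t}(k/n)^t\le\varepsilon+t\ln(n/k)\le\frac{10}\Psi .$$

Thus $\Gamma\ge\Psi/160$, and Theorem 3.1 completes the proof. ∎

### C.3. Power-Law Wings

In Corollary 3.2 we have $ng_j\asymp(n/j)^\alpha$, with constants depending on $\alpha$. A fixed fraction of the pixels has $ng_j\ge2$, so $\nu=O(1)$ by (C2). Equations (C4)–(C6) then give $\Gamma=O(\ln n)$.

For the pair $(1,0)$ we have $1\le\Omega\le4\nu$ and $1/\omega(0)\ge n\Delta_1^2\asymp n^{2\alpha-1}$. Hence $t=O(1/\ln n)$. The inequality $z^t\ge1+t\ln z$ gives

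$$H\le t\sum_jg_j\ln(ng_j)=O(t),$$

because $x^{-\alpha}(1+\ln(1/x))$ is integrable on $(0,1)$. Thus $\Gamma\asymp\ln n$, and Theorem 3.1 applies. ∎

## Appendix D. Proof: The Sharp Constant

### D.1. Lower Bound

Use the PSF (4) with

$$m'=\max(m,1),\qquad k=n-m',\qquad \varepsilon=\frac1{\mathrm e\sqrt{k-1}},\qquad F=\frac2\varepsilon .$$

Let scene 1 have flux $F$ and no background. Let scene 0 have no source and background $Fh$. The $k$ illuminated pixels alone give $\sum\Delta_i^2\ge\varepsilon^2(k-1)/k$. Hence

$$V_1=F,\qquad V_0=\frac{Fh}{\sum_i\Delta_i^2}\le\mathrm e^2F .$$

Let $\mathbb Q$ be the law of independent Poisson counts with mean $Fh$ in the illuminated pixels and zero elsewhere. Both scenes arise by adding independent photons to a draw from $\mathbb Q$. Restricting to the event that none is added gives

$$\mathbb P_1\ge\mathrm e^{-2}\,\mathbb Q,\qquad\mathbb P_0\ge\mathrm e^{-m'Fh}\,\mathbb Q .$$

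For an estimator with $\mathcal R=\mathcal R(\hat F)$, it follows that

$$F\le\|\hat F-F\|_{L^2(\mathbb Q)}+\|\hat F\|_{L^2(\mathbb Q)}\le\mathrm e\sqrt{\mathcal RF}\,\big(1+\mathrm e^{m'Fh/2}\big).$$

Therefore

$$\rho(g)\ge\frac{2\sqrt{k-1}}{\mathrm e\,\big(1+\mathrm e^{m'Fh/2}\big)^2}.\tag{D1}$$

Since $m'Fh\le2\mathrm e\,m'/\sqrt k\to0$, the right side is asymptotic to $\sqrt n/(2\mathrm e)$.

### D.2. Upper Bound

By (B5), it suffices to prove $\rho_M\le(1/(2\mathrm e)+o(1))\sqrt n$ uniformly in $M$ and $g$. Take $n$ large. All implied constants below are universal.

*Reduction to one regime.* Let $\eta=1/(4\mathrm eC_0)$, and call a pair *critical* if $\gamma(p,b)\ge\eta\sqrt n$. If no pair is critical, then (B1) and (B4) give $\rho_M\le C_0+\sqrt n/(4\mathrm e)$ for all $M$, which suffices.

Suppose a critical pair exists. By Section C.1, we have $\nu\le3n$, and every critical pair has $|p-b|>1/2$ and $\gamma\le60\sqrt n$. By (C6), every critical pair also has $A\ge c\sqrt n$. Then (C5) gives $\nu\asymp\sqrt n$ and $1/t=O(1)$, and (A3) gives $H\ge c/\sqrt n$.

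Choose a large constant $K$. For $M\ge K\sqrt n$, every pair contributes at most $\eta\sqrt n$ to the supremum defining $\Gamma_{\lfloor M/9\rfloor}$, so (B4) again suffices. It remains to treat

$$\nu\asymp\sqrt n,\qquad M\le K\sqrt n .$$

*An estimator for this regime.* Let $S=\{i:g_i\ge n^{-3/4}\}$ and $\varepsilon=\sum_{i\in S}g_i$. On $S$ we have $g_i/2\le\Delta_i\le g_i$, so (C2) gives $\varepsilon\le4/\nu=O(n^{-1/2})$. Off $S$ we have $n(g_i+1/n)\le2n^{1/4}$. Consequently,

$$\frac{|S|}n\le\varepsilon n^{-1/4},\qquad \frac1{\omega(0)}\le n\varepsilon^2+\frac{n^{1/4}}\nu=n\varepsilon^2+O(n^{-1/4}).$$

Return $1$ if any photon falls in $S$. Otherwise return the number $\xi\in[0,1]$ defined by

$$\xi\sqrt n\,\varepsilon=(1-\xi)\,\mathrm e^{-M\varepsilon/2}.$$

Let $R(p)$ be the mean squared error of this rule. Then

$$R(0)\le\xi^2+M|S|/n=\xi^2+O(n^{-1/4}),\qquad R(1)\le(1-\xi)^2\mathrm e^{-M\varepsilon}.$$

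Using $\omega(1)\ge1$ and the choice of $\xi$, we obtain

$$\max_{b\in\{0,1\}}\frac{MR(b)}{\omega(b)}\le\xi(1-\xi)\sqrt n\;M\varepsilon\,\mathrm e^{-M\varepsilon/2}+O(n^{1/4})\le\frac{\sqrt n}{2\mathrm e}+O(n^{1/4}).\tag{D2}$$

The last step uses $\xi(1-\xi)\le1/4$ and $x\mathrm e^{-x/2}\le2/\mathrm e$.

*Intermediate fractions.* The probability that no photon falls in $S$ is Lipschitz in $p$ with constant $M\varepsilon=O(1)$. Hence $R$ is Lipschitz with constant $O(1)$, and

$$R(p)\le(1-p)R(0)+pR(1)+O(\min(p,1-p)).$$

Concavity gives both $\omega(p)\ge(1-p)\omega(0)+p\,\omega(1)$ and $\omega(p)\ge2\nu\min(p,1-p)$. Thus $MR(p)/\omega(p)$ exceeds the maximum in (D2) by at most $O(M/\nu)=O(1)$. This proves Theorem 4.2. ∎

## Appendix E. Proof: Known Background

*Upper bound.* Append $n$ simulated blank pixels with independent $\mathrm{Poisson}(B)$ counts. Use the weights $w_i=g_i/(\lambda_i\mathcal I_{11})$ on the original pixels and the weight $-\sum_iw_i/n$ on each new one. By Lemma 2.1, the joint CRLB of the enlarged array is at most

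$$\sum_i\lambda_iw_i^2+\frac Bn\Big(\sum_iw_i\Big)^2\le2\sum_i\lambda_iw_i^2=\frac2{\mathcal I_{11}} .$$

Hence $\rho_{\rm known}(g)\le2\rho^*(2n,n)\le C\ln n$ by Theorem 4.1.

*Lower bound.* The proof of Lemma B.1 applies with $V=1/\mathcal I_{11}$ whenever the two scenes share the same $B$. Use the PSF (4) with $k=n$ and $\varepsilon=1/\ln n$. Take $(F,B)=(0,1)$ as scene 0 and $(n,1)$ as scene 1.

We have $V_0=1/\sum g_i^2\le\min\{n,\varepsilon^{-2}\}$. Also $V_1\ge n$ because $\lambda_{1,i}\ge ng_i$, and $V_1\le\sum_i\lambda_{1,i}=2n$ by Cauchy–Schwarz. Thus $W\le2n$ and $t\le C/\ln n$.

Each pedestal pixel has intensity $\lambda\in[1,2]$ in scene 1, and contributes at most $t(\lambda\ln\lambda-\lambda+1)\le t$ to $D$. The core contributes at most $2+n\varepsilon$. So $D\le Cn/\ln n$, and Lemma B.1 gives $\rho_{\rm known}(g)\ge c\ln n$. ∎

## Appendix F. Proof: ML and Least Squares

(i) If $B\ge1$, then $f_{p,i}\ge1/N$. Since $\Delta_i^2/f_{p,i}\le1/v(p)$, this gives $|\Delta_i|/f_{p,i}\le\sqrt{N/v(p)}$. For $z=|q-p|\sqrt{N/v(p)}$, it follows that $f_{(p+q)/2}\le(1+z/2)f_p$ entrywise. By (A3),

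$$NH_{1/2}(p,q)\ge\frac{z^2}{8+4z}.$$

Apply log-concavity and the first inequality in (B2), and average over $M$ using $\mathbb E(1-x)^M=\mathrm e^{-Nx}$. This gives

$$\mathbb P\Big(|\tilde p-p|>z\sqrt{v(p)/N}\Big)\le2\mathrm e^{-z^2/(8+4z)} .$$

Hence $\mathbb E(\tilde p-p)^4\le Cv(p)^2/N^2$. Since $N\ge1$, we also have $\mathbb EM^4\le CN^4$. Cauchy–Schwarz, applied to the first term of $\hat F_{ML}-F=M(\tilde p-p)+p(M-N)$, now gives a mean squared error of at most $CN\omega(p)$.

(ii) Take $F=0$, so that $V=B/\sum\Delta_i^2$. With probability $n_+B\mathrm e^{-nB}$, the image consists of a single photon in a pixel with $\Delta_i>0$. In that case $\tilde p=1$ and $\hat F_{ML}=1$. The ratio is therefore at least $\mathrm e^{-nB}n_+\sum\Delta_i^2$. Let $B\to0$.

(iii) The weights $w_i=\Delta_i/\sum_j\Delta_j^2$ satisfy the constraints in (1), so $\hat F_{LS}$ is unbiased. Put $\kappa=\sum g_iw_i^2$, which is at least one by Jensen's inequality. The variance is

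$$N[(1-p)\omega(0)+p\kappa]\le\kappa N[(1-p)\omega(0)+p\,\omega(1)]\le\kappa V .\qquad∎$$
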